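# A Linearly Convergent ADMM with Nearly Cubic Iterations for the Extended Joint Hub Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended joint hub graphical lasso (EDOHA) of Xu, Jiang and Jiang estimates $K$ related networks on $p$ features. Their convergence theorem states that an alternating direction method of multipliers (ADMM) approaches the optimal value, and gives no rate. We construct a modified ADMM that converges linearly at an explicit rate. The only assumptions are positive sample variances and positive tuning parameters for the elementary edges and the hub columns. Let $\kappa_*$ be the ratio of the largest to the smallest eigenvalue among the fitted correlation matrices. With high probability, and without knowing $\kappa_*$, the method returns a feasible point with objective error $\varepsilon$ in $\tilde O(\kappa_*K^5p^3)$ arithmetic operations. Here $\tilde O$ hides powers of logarithms of $1/\varepsilon$, the inverse failure probability and the input magnitudes. The main step is to compute the proximal map of the entire penalty in nearly cubic time. An example with $\kappa_*=1$ shows that the original iteration has no linear rate that is uniform over bounded sets of starting points.

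## Author summary

Hub networks are fitted by iteration, so it matters how many steps a given accuracy requires. We regroup the steps of the EDOHA algorithm so that each further digit of accuracy costs a number of iterations proportional to a condition number of the fitted model. The guarantee allows more features than samples and does not need the hubs to be clearly separated from the other nodes. The results are theoretical.

## Introduction

Gaussian graphical models with hubs describe networks in which a few genes, proteins or microbes interact with many others. The hub graphical lasso (HGL) [2] estimates one such network. EDOHA [1] estimates several at once and allows both common and class-specific hubs. Theorem 1 of [1] states that a solution exists and that the objective values of an ADMM algorithm tend to the optimum. These values are taken at points that need not satisfy the constraints.

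Several lines of work give rates. General ADMM theory gives an $o(t^{-1/2})$ objective error at the last iterate [3]. Linear rates hold under regularity of the optimality system [4], or locally under strict complementarity for suitable conic programs [5]. Such regularity is known for the group lasso and the sparse group lasso [6], but EDOHA also fuses entries across groups. Linearly convergent methods exist for the graphical lasso and its joint versions [7–9], where the proximal map of the penalty separates over entries. For HGL, Wang et al. [10] prove convergence of a dual ADMM, and asymptotic superlinear convergence of an augmented Lagrangian method under an assumed error bound. Interior point methods depend logarithmically on the accuracy, but their Newton systems have on the order of $Kp^2$ unknowns.

Our objective is a global linear rate with explicit constants and no regularity assumption, at essentially the cubic cost in $p$ that an EDOHA iteration already has. To our knowledge this was not available for EDOHA or for HGL. The difficulty is that the penalty couples every row of the precision matrix with every column. We show that this coupling passes through only $Kp$ scalars. Once they are fixed, the proximal problem splits into one problem of dimension $3K$ for each pair of features.

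We use several known tools. The contraction estimate for ADMM with a smooth, strongly convex term is that of Giselsson and Boyd [11]. One auxiliary scalar per group appears in work on the latent group lasso [12, 13]. Usmanova et al. [14] apply cutting planes with approximate gradients to a small number of multipliers, and we use the cutting plane method of Lee, Sidford and Wong [15]. What is new here is the nearly cubic proximal computation for the fused hub penalty and the resulting complexity theorem for EDOHA.

## Materials and methods

### The general formulation

Class $k$ has $n_k\ge1$ samples and a positive semidefinite $p\times p$ sample covariance matrix $S^{(k)}$, where $p\ge2$. Put $N=\sum_kn_k$ and $n_{\min}=\min_kn_k$. Write $A^\circ$ for the off-diagonal part of a matrix $A$, and $A^\circ_j$ for its $j$th column. EDOHA minimizes

$$J(\Theta,Z,V)=\sum_k n_k\big(-\log\det\Theta^{(k)}+\operatorname{tr}(S^{(k)}\Theta^{(k)})\big)+P(Z,V)\tag{1}$$

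subject to $\Theta^{(k)}=Z^{(k)}+V^{(k)}+V^{(k)T}\succ0$, with $Z^{(k)}$ symmetric. The penalty is

$$\begin{aligned}P(Z,V)={}&\lambda_1\sum_k\|Z^{(k)\circ}\|_1+\lambda_2\sum_{k<l}\|Z^{(k)\circ}-Z^{(l)\circ}\|_1+\lambda_3\sum_k\|V^{(k)\circ}\|_1\\&+\lambda_4\sum_{k,j}\|V^{(k)\circ}_j\|_2+\lambda_5\sum_{k<l}\|V^{(k)\circ}-V^{(l)\circ}\|_1 .\end{aligned}$$

The case $K=1$ is HGL. Let $J^*$ be the optimal value. We assume throughout:

**(A)** Every $S^{(k)}_{jj}$ is positive, $\lambda_1,\lambda_4>0$, and $\lambda_2,\lambda_3,\lambda_5\ge0$.

Some assumption is needed, since (1) is unbounded below if $\lambda_1=\lambda_2=0$ and some $S^{(k)}$ is singular. Assumption (A) allows singular covariances, including those of centered log-ratio data. The diagonal of $V$ can be moved into $Z$ at no cost, so we set it to zero except when discussing the original iteration.

We work on the correlation scale. Put

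$$D_k=\operatorname{diag}(S^{(k)})^{1/2},\qquad C^{(k)}=D_k^{-1}S^{(k)}D_k^{-1},\qquad \Omega^{(k)}=D_k\Theta^{(k)}D_k.$$

Tuples of symmetric matrices carry the inner product $\langle A,B\rangle=\sum_kn_k\operatorname{tr}(A^{(k)}B^{(k)})$ and its norm $\|\cdot\|$. This norm dominates the operator norm of each block. Define

$$\mathcal A(Z,V)=\big(D_k(Z^{(k)}+V^{(k)}+V^{(k)T})D_k\big)_k,\qquad \mathcal P(\Omega)=\min_{\mathcal A(Z,V)=\Omega}P(Z,V),$$

$$f(\Omega)=-\sum_kn_k\log\det\Omega^{(k)}+\langle C,\Omega\rangle .$$

Up to an additive constant, (1) is the minimization of $f+\mathcal P$. Finally, set

$$\mu=\min\Big\{\lambda_1,\tfrac12\big(\lambda_3+\lambda_4/\sqrt p\big)\Big\},\qquad \alpha=\min\Big\{1,\ \frac{\mu}{\max_{k,\,i\ne j}n_k|S^{(k)}_{ij}|}\Big\},$$

with $\alpha=1$ if the denominator vanishes.

**Lemma 1.** *Under (A), problem (1) has a solution, and all solutions share the same $\Omega^*$. Each $(\Omega^{*(k)})^{-1}$ is a correlation matrix. The smallest and largest eigenvalues $\theta_-,\theta_+$ among the blocks of $\Omega^*$ satisfy*

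$$1/p\le\theta_-\le1\le\theta_+\le Np/(\alpha n_{\min}).$$

The proof is in S1 Text. We define $\kappa_*=\theta_+/\theta_-$.

### A linearly convergent ADMM algorithm

Choose a *bracket* $[a,b]$ with $0<a\le1\le b$, and put

$$\kappa=b/a,\qquad \rho=\frac1{ab},\qquad r=\frac{\kappa}{\kappa+1},\qquad \varepsilon_t=\frac{r^{2t}}{(t+2)^4}.$$

Let $\varphi(\theta)=-\log\theta$ on $[a,b]$, continued on each side by its second-order Taylor polynomial at the endpoint. Let

$$f_{ab}(\Omega)=\sum_kn_k\operatorname{tr}\varphi(\Omega^{(k)})+\langle C,\Omega\rangle.$$

From any symmetric tuple $Y_0$, iterate for $t=0,1,\dots$

$$\begin{cases}(Z_t,V_t)=\text{an $\varepsilon_t$-minimizer of }\ P(Z,V)+\frac\rho2\|\mathcal A(Z,V)-Y_t\|^2,\\ \tilde\Omega_t=\mathcal A(Z_t,V_t),\qquad W_t=Y_t-\tilde\Omega_t,\\ \Omega_{t+1}=\operatorname{argmin}_\Omega\ f_{ab}(\Omega)+\frac\rho2\|\Omega-\tilde\Omega_t+W_t\|^2,\\ Y_{t+1}=\Omega_{t+1}+W_t.\end{cases}\tag{2}$$

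An $\varepsilon_t$-minimizer is a point whose value is within $\varepsilon_t$ of the minimum. Iteration (2) is an inexact ADMM for the constraint $\Omega=\tilde\Omega$. Its output $\Theta_t=Z_t+V_t+V_t^T$ satisfies the linear constraint of (1) exactly.

The third line needs one eigendecomposition per class. Indeed $\Omega_{t+1}^{(k)}=\sigma(\tilde\Omega_t^{(k)}-W_t^{(k)}-ab\,C^{(k)})$, where $\sigma$ is the inverse of $\theta\mapsto\theta+ab\,\varphi'(\theta)$, applied to eigenvalues. Explicitly, $\sigma(d)=\frac12(d+\sqrt{d^2+4ab})$ for $|d|\le b-a$. It continues linearly with slope $r$ on the right and slope $1-r$ on the left.

**Theorem 1.** *Assume (A) and $[\theta_-,\theta_+]\subseteq[a,b]$. Put*

$$\beta_t=\Big(4\kappa^2p\sqrt N+\frac{2\|Y_0-I\|}{a}\Big)\Big(\frac{\kappa}{\kappa+1}\Big)^t .$$

*The iterates (2) have the following properties.*

*a) $\|\tilde\Omega_t-\Omega^*\|\le a\beta_t$ for all $t$.*

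*b) If $\beta_t\le\frac12$, then $(\Theta_t,Z_t,V_t)$ is feasible and $0\le J(\Theta_t,Z_t,V_t)-J^*\le\frac52\beta_t^2$.*

*c) The distance from $(\Theta_t,Z_t,V_t)$ to the solution set of (1) is at most $c\beta_t$. The constant $c$ depends on the problem and the bracket, and is uniform in $t$ and over bounded sets of $Y_0$.*

In particular, if $Y_0=I$ and $0<\varepsilon\le\frac12$, the objective error is at most $\varepsilon$ once

$$t\ge\frac{\kappa+1}2\log\frac{40\kappa^4p^2N}{\varepsilon}.\tag{3}$$

The decomposition into $Z$ and $V$ need not be unique, and strict complementarity need not hold. The proof is in S2 Text.

### Fast computation of the penalty step

We now implement the first line of (2) for a given $Y$. The diagonal is matched exactly by $Z^{(k)}_{jj}=Y^{(k)}_{jj}/S^{(k)}_{jj}$. For a pair $e=(i,j)$ with $i<j$, define $x_e=(z,u,v)\in\mathbb R^{3K}$ by

$$z_k=Z^{(k)}_{ij},\qquad u_k=V^{(k)}_{ij},\qquad v_k=V^{(k)}_{ji}.$$

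For each of the $m=Kp$ groups $g=(k,j)$, write $x_g=V^{(k)\circ}_j$. With $F(z)=\sum_{k<l}|z_k-z_l|$, the function to be minimized is

$$Q(x)=\sum_eQ_e(x_e)+\lambda_4\sum_g\|x_g\|_2,$$

where

$$\begin{aligned}Q_e(x_e)={}&\rho\sum_kn_k\Big(\sqrt{S^{(k)}_{ii}S^{(k)}_{jj}}\,(z_k+u_k+v_k)-Y^{(k)}_{ij}\Big)^2+2\lambda_1\|z\|_1+2\lambda_2F(z)\\&+\lambda_3(\|u\|_1+\|v\|_1)+\lambda_5\big(F(u)+F(v)\big).\end{aligned}$$

For $\eta\in(0,\infty)^m$, define

$$H(x,\eta)=\sum_eQ_e(x_e)+\frac{\lambda_4}2\sum_g\Big(\frac{\|x_g\|_2^2}{\eta_g}+\eta_g\Big),\qquad \psi(\eta)=\min_xH(x,\eta).\tag{4}$$

The function $H$ is jointly convex and $H(x,\eta)\ge Q(x)$. For fixed $\eta$ it separates over the pairs $e$. Evaluating $\psi$ therefore takes nearly quadratic time in $p$, and a cutting plane method needs only $\tilde O(Kp)$ evaluations.

We count real arithmetic operations, including square roots. As in [1], a symmetric eigendecomposition counts as $O(p^3)$ operations. Let $\Gamma$ be the maximum of $N$, $p$, all $\lambda_i$, $1/\lambda_1$, $1/\lambda_4$, and all $S^{(k)}_{jj}$ and $1/S^{(k)}_{jj}$.

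**Theorem 2.** *Assume (A). Given $Y$, $\rho>0$, $\varepsilon\in(0,1]$ and $\zeta\in(0,\frac12]$, put $L=\log\big((\Gamma+\|Y\|+\rho)/\varepsilon\big)$. A randomized algorithm finds an $\varepsilon$-minimizer of $Q$, with probability at least $1-\zeta$, in $O(K^5p^3L^{O(1)}\log(1/\zeta))$ operations. A deterministic algorithm finds one in $O(K^6p^4L^2)$ operations.*

The proof is in S3 Text.

### Bracket selection

The eigenvalues $\theta_\pm$ are unknown, but a bracket can be tested. For $\ell=2,3,\dots$ and $i=1,\dots,\ell-1$, perform the following two steps.

- Set $a=2^{-i}$ and $b=2^{\ell-i}$. Run (2) from $Y_0=I$ until $\beta_t\le\frac12$.
- Accept the bracket if all eigenvalues of $\tilde\Omega_t$ lie in $[3a/2,\ b-a/2]$.

Continue the first accepted run until (3) holds. From now on, $\tilde O$ hides fixed powers of $\log(\Gamma/(\varepsilon\zeta))$.

**Theorem 3.** *Assume (A), and let $\varepsilon,\zeta\in(0,\frac12]$. Use the randomized algorithm of Theorem 2 for the penalty steps. With probability at least $1-\zeta$, the procedure returns a feasible point of (1) with objective error at most $\varepsilon$, using*

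$$O\Big(\kappa_*\big[\log(1/\varepsilon)+\log(2\kappa_*)\log(2\kappa_*pN)\big]\Big)$$

*iterations and $\tilde O(\kappa_*K^5p^3)$ operations in total. With the deterministic algorithm it always succeeds, in $\tilde O(\kappa_*K^6p^4)$ operations.*

The proof is in S4 Text.

## Results

### Bounds in terms of the data

Lemma 1 gives $\kappa_*\le Np^2/(\alpha n_{\min})$. Theorem 3 therefore has a consequence that does not refer to the solution.

**Corollary 1.** *Under (A), the randomized bound in Theorem 3 is at most $\tilde O\big(K^5p^5N/(\alpha n_{\min})\big)$ operations.*

For fixed $K$ and bounded $\kappa_*$, the whole problem is solved in $\tilde O(p^3)$ operations. Up to logarithmic factors, this is the operation count of a single iteration in [1].

### Comparison with the original iteration

The iteration of [1] keeps a second copy $\hat V$ of $V$, which carries the $\lambda_5$ term. It has no guarantee like Theorem 1c.

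**Proposition 1.** *Let $K=2$, $p=3$, $n_1=n_2=4$,*

$$S^{(1)}=S^{(2)}=I+\tfrac14(e_1e_2^T+e_2e_1^T),\qquad(\lambda_1,\dots,\lambda_5)=(2,1,0,2,1).$$

*Then $\kappa_*=1$, and $V^\circ=0$ at every solution. For each $\rho>0$ there is a bounded set of starting points for iteration (11) of [1] with the following property. For every integer $t_0\ge2$, one of these points gives*

$$\sum_{t>t_0}\big(\|V_t^\circ\|_F+\|\hat V_t^\circ\|_F\big)\ge\frac1{\rho t_0}.$$

Thus the worst error in the hub matrices over this set is not $o(t^{-2})$. The cause is tangency of convex sets, a familiar obstruction for projection methods [21]. The proof is in S5 Text.

## Discussion

We have replaced the qualitative convergence statement for EDOHA by a global linear rate at feasible points, together with a bound on the total work. The rate is governed by the conditioning of the fitted correlation matrices. It does not deteriorate when a node is on the verge of becoming a hub or when the hub decomposition is not unique.

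The results have limitations. They concern a modified iteration, which Proposition 1 shows cannot be avoided if a uniform linear rate is wanted. The constant in Theorem 1c is not explicit, although those in parts a) and b) are. The condition number $\kappa_*$ may grow with $p$. The cubic bound uses a theoretical cutting plane method, and we have not run numerical experiments or analyzed bit complexity. Theorem 1 remains valid with any inner solver that reaches the tolerances $\varepsilon_t$.

## Supporting information

### S1 Text. Proof of Lemma 1

Since $\|w\|_2\ge\|w\|_1/\sqrt p$ for $w\in\mathbb R^p$,

$$P(Z,V)\ge\mu\sum_k\big(\|Z^{(k)\circ}\|_1+2\|V^{(k)\circ}\|_1\big)\ge\mu\sum_k\|\Theta^{(k)\circ}\|_1 .\tag{5}$$

Hence the minimum defining $\mathcal P$ is attained, and $\mathcal P$ is a seminorm that ignores diagonals. By (5) and the definition of $\alpha$,

$$\alpha\,|\langle C-I,\Omega\rangle|\le\alpha\sum_kn_k\sum_{i\ne j}|S^{(k)}_{ij}\Theta^{(k)}_{ij}|\le\mathcal P(\Omega).$$

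For $\Omega\succ0$ it follows that

$$\langle C,\Omega\rangle+\mathcal P(\Omega)\ge\langle(1-\alpha)C+\alpha I,\Omega\rangle\ge\alpha\langle I,\Omega\rangle.\tag{6}$$

So $f+\mathcal P$ has compact sublevel sets in the positive definite cone. It is strictly convex and thus has a unique minimizer $\Omega^*$.

Varying a diagonal entry shows that $(\Omega^{*(k)})^{-1}$ has unit diagonal. Its eigenvalues are positive and sum to $p$, which gives $1/p\le\theta_-\le1\le\theta_+$. Differentiating along $s\Omega^*$ at $s=1$ gives $\langle C,\Omega^*\rangle+\mathcal P(\Omega^*)=Np$. Then (6) gives $\alpha n_{\min}\theta_+\le Np$. ∎

### S2 Text. Proof of Theorem 1

Steps 1 and 2 hold for every bracket, whether or not it contains $[\theta_-,\theta_+]$.

**Step 1: contraction.** Let $\Pi_f$ and $\Pi_{\mathcal P}$ be the proximal maps of $f_{ab}/\rho$ and $\mathcal P/\rho$. Since $ab\,\varphi''\in[1/\kappa,\kappa]$, the scalar function $2\sigma-\mathrm{id}$ is $q$-Lipschitz with $q=(\kappa-1)/(\kappa+1)$.

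If symmetric matrices $A,B$ have orthonormal eigenpairs $(s_i,u_i)$ and $(s'_j,v_j)$, then for every scalar function $h$,

$$\|h(A)-h(B)\|_F^2=\sum_{i,j}\big(h(s_i)-h(s'_j)\big)^2(u_i^Tv_j)^2.$$

Therefore $\mathcal R=2\Pi_f-\mathrm{id}$ is $q$-Lipschitz. The map $2\Pi_{\mathcal P}-\mathrm{id}$ is nonexpansive, so

$$T(Y)=\tfrac12Y+\tfrac12\mathcal R\big(2\Pi_{\mathcal P}(Y)-Y\big)$$

is a contraction with constant $(1+q)/2=r$.

Let $\bar Y$ be its fixed point and $\bar\Omega=\Pi_{\mathcal P}(\bar Y)$. The fixed point equation is equivalent to

$$\rho(\bar Y-\bar\Omega)=-\nabla f_{ab}(\bar\Omega)\in\partial\mathcal P(\bar\Omega).\tag{7}$$

The gradients of $f$ and $f_{ab}$ agree at tuples with spectrum in $[a,b]$. Consequently,

$$\text{if either $\bar\Omega$ or $\Omega^*$ has spectrum in $[a,b]$, then $\bar\Omega=\Omega^*$.}\tag{8}$$

**Step 2: accumulated errors.** We have $\Pi_{\mathcal P}(I)=I$ and $\nabla f_{ab}(I)=C-I$. Thus

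$$\|T(I)-I\|=\|\Pi_f(I)-I\|\le\|C-I\|/\rho\le ab\,p\sqrt N.$$

It follows that $\|\bar Y-I\|\le(\kappa+1)ab\,p\sqrt N\le2a\kappa^2p\sqrt N$. Put

$$d_t=\|Y_t-\bar Y\|,\qquad E=2a\kappa^2p\sqrt N+\|Y_0-I\|.$$

Then $d_0\le E$ and $2Er^t=a\beta_t$.

Since $\mathcal P(\tilde\Omega_t)\le P(Z_t,V_t)$, strong convexity of the proximal problem gives

$$\|\tilde\Omega_t-\Pi_{\mathcal P}(Y_t)\|\le\delta_t:=\sqrt{2\varepsilon_t/\rho}=\frac{a\sqrt{2\kappa}\,r^t}{(t+2)^2}\le\frac{Er^{t+1}}{(t+1)(t+2)}.$$

The last inequality uses $r\ge\frac12$ and $p\ge2$.

By (2), $Y_{t+1}=\frac12Y_t+\frac12\mathcal R(2\tilde\Omega_t-Y_t)$, so $d_{t+1}\le rd_t+\delta_t$. Induction yields $d_t\le Er^t\big(2-\frac1{t+1}\big)$. As $\Pi_{\mathcal P}$ is nonexpansive,

$$\|\tilde\Omega_t-\bar\Omega\|\le d_t+\delta_t\le a\beta_t.\tag{9}$$

Together with (8), this proves a).

**Step 3: the objective.** Suppose $\beta_t\le\frac12$, and put $\Delta=\tilde\Omega_t-\Omega^*$. Every point on the segment from $\Omega^*$ to $\tilde\Omega_t$ is at least $(a/2)I$. In particular $\Theta_t\succ0$, and the Hessian of $f$ on the segment is at most $4/a^2$. By (7),

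$$f(\tilde\Omega_t)-f(\Omega^*)\le\rho\langle\Omega^*-\bar Y,\Delta\rangle+\frac2{a^2}\|\Delta\|^2.$$

Comparing $(Z_t,V_t)$ with an optimal decomposition of $\Omega^*$ in the first line of (2) gives

$$P(Z_t,V_t)-\mathcal P(\Omega^*)\le\rho\langle Y_t-\Omega^*,\Delta\rangle-\frac\rho2\|\Delta\|^2+\varepsilon_t.$$

Add the two inequalities. Using $\varepsilon_t=\rho\delta_t^2/2$, $\rho\le a^{-2}$ and (9), we obtain

$$J(\Theta_t,Z_t,V_t)-J^*\le\frac\rho2(d_t^2+\delta_t^2)+\frac2{a^2}\|\Delta\|^2\le\frac52\beta_t^2.$$

This proves b). Bound (3) follows from $r\le e^{-1/(\kappa+1)}$.

**Step 4: the decomposition.** We use a standard route to quadratic growth (compare [19]). Regard $J$ as a function of $(Z,V)$, and write $P=\pi(x)+\lambda_4\sum_g\|x_g\|_2$, where $\pi$ is polyhedral and sublinear.

At a solution $x^*$, choose $s\in\partial\pi(x^*)$ and $s_g\in\partial(\lambda_4\|\cdot\|_2)(x_g^*)$ that cancel the gradient of $f\circ\mathcal A$. Then

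$$\begin{aligned}J-J^*={}&\big[f(\Omega)-f(\Omega^*)-\langle\nabla f(\Omega^*),\Omega-\Omega^*\rangle\big]\\&+\big[\pi(x)-s^Tx\big]+\sum_g\big[\lambda_4\|x_g\|_2-s_g^Tx_g\big].\end{aligned}$$

Each term in square brackets is nonnegative and has a polyhedral zero set. On the compact set $\{J\le J^*+1\}$, each is also at least a positive multiple of the squared distance to its zero set:

- The first vanishes on the affine set $\mathcal A(Z,V)=\Omega^*$, and $f$ is strongly convex on bounded sets.
- The second is polyhedral, so Hoffman's bound [18] applies.
- If $\|s_g\|_2<\lambda_4$, the term for $g$ is at least $(\lambda_4-\|s_g\|_2)\|x_g\|_2$.
- If $\|s_g\|_2=\lambda_4$ and $x_g\ne0$, it equals $\lambda_4\|x_g\|_2(1-\cos\vartheta)$, where $\vartheta$ is the angle between $x_g$ and $s_g$. This is at least $\lambda_4\operatorname{dist}(x_g,\mathbb R_+s_g)^2/(2\|x_g\|_2)$.

The zero sets intersect in the solution set. Hoffman's bound says that the distance to a nonempty intersection of finitely many polyhedra is at most a constant times the sum of the distances to them. So on $\{J\le J^*+1\}$, the gap $J-J^*$ dominates a positive multiple of the squared distance to the solution set. With b), this proves c) when $\beta_t\le\frac12$.

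For the remaining $t$, it suffices that the iterates are bounded, uniformly over bounded sets of $Y_0$. This follows from (9), (5) and $P(Z_t,V_t)\le\frac\rho2\|Y_t\|^2+1$. ∎

### S3 Text. Proof of Theorem 2

We use two published results.

**(E)** Let a convex function have oscillation at most $B$ on a ball in $\mathbb R^d$. The ellipsoid method finds a $\xi$-minimizer on that ball in $O(d^2\log(2+B/\xi))$ steps. Each step uses one value, one subgradient and $O(d^2)$ further operations [17, Theorem 2.4].

**(F)** Let a convex set in $[-M,M]^m$ contain a ball of radius $\tau$ and be given by a separation oracle. With probability at least a positive constant, the method of [15] finds a point of the set using $O(m\log(mM/\tau))$ oracle calls and $O(m^3\log^{O(1)}(mM/\tau))$ further operations. We have truncated the expected bounds of [15] by Markov's inequality; see [16] for sharper logarithmic factors. The ellipsoid method finds such a point deterministically with $O(m^2\log(mM/\tau))$ calls and $O(m^2)$ further operations per call.

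**Step 1: a cube of nearly optimal weights.** By (5), $Q(x)\ge2\mu\|x\|_1$. Hence $Q$ has a minimizer $x^*$, with value $Q^*$, and $\|x^*\|_1\le Q(0)/(2\mu)$. Put

$$\tau=\frac{\varepsilon}{6\lambda_4m},\qquad M=\frac{Q(0)}{2\mu}+3\tau,\qquad \mathcal B=[\tau,M]^m,$$

$$\mathcal U=\prod_g\big[\|x_g^*\|_2+\tau,\ \|x_g^*\|_2+3\tau\big]\subseteq\mathcal B .$$

The cube $\mathcal U$ is unknown to the algorithm and contains a ball of radius $\tau$. For $\eta\in\mathcal U$,

$$\psi(\eta)\le H(x^*,\eta)\le Q^*+\tfrac32\lambda_4m\tau=Q^*+\varepsilon/4.\tag{10}$$

Call $\eta$ *good* if $\eta\in\mathcal B$ and $\psi(\eta)\le Q^*+\varepsilon/2$. Every point of $\mathcal U$ is good.

**Step 2: approximate subgradients.** Put

$$R=\frac{Q(0)+\lambda_4mM/2+1}{2\mu},\qquad \xi=\min\Big\{\frac\varepsilon2,\ \frac{\varepsilon^2\tau^4}{32\lambda_4m^2M^3R^2}\Big\}.$$

Fix $\eta\in\mathcal B$. Since $H\ge Q$ and $\psi(\eta)\le H(0,\eta)$, every $1$-minimizer of $H(\cdot,\eta)$ has $\ell_1$ norm at most $R$. Let $x(\eta)$ be an exact minimizer.

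The function $H(\cdot,\eta)$ separates over pairs. Apply (E) to each pair on the ball of radius $R$ in $\mathbb R^{3K}$, with accuracy $\xi/p^2$. This produces $\hat x$ with $H(\hat x,\eta)\le\psi(\eta)+\xi$. If $\eta$ is good, then

$$Q(\hat x)\le H(\hat x,\eta)\le Q^*+\varepsilon.\tag{11}$$

Define

$$\gamma_g=\frac{\lambda_4}2\Big(1-\frac{\|x_g(\eta)\|_2^2}{\eta_g^2}\Big),$$

and define $\hat\gamma_g$ by the same formula with $\hat x$ in place of $x(\eta)$. The function $H$ is a convex function of $x$ plus a smooth, jointly convex function of $(x,\eta)$. Optimality of $x(\eta)$ therefore gives $(0,\gamma)\in\partial H(x(\eta),\eta)$, and hence $\gamma\in\partial\psi(\eta)$.

Since $\eta_g\le M$, the quadratic terms in (4) give

$$\frac{\lambda_4}{2M}\sum_g\|\hat x_g-x_g(\eta)\|_2^2\le\xi.$$

It follows that

$$|\hat\gamma_g-\gamma_g|\le\frac{\lambda_4}{2\tau^2}\cdot2R\sqrt{\frac{2M\xi}{\lambda_4}}\le\frac{\varepsilon}{4mM}.$$

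Therefore $\psi(\eta')\ge\psi(\eta)+\hat\gamma^T(\eta'-\eta)-\varepsilon/4$ for all $\eta'\in\mathcal B$. With (10), this shows that if $\eta\in\mathcal B$ is not good, then

$$\hat\gamma^T(\eta'-\eta)<0\qquad\text{for all }\eta'\in\mathcal U.\tag{12}$$

**Step 3: the search.** Run (F) for its allotted numbers of calls and operations, answering its queries as follows.

- At a query outside $\mathcal B$, return a violated coordinate inequality.
- At a query $\eta\in\mathcal B$, compute and store $\hat x$, and return the cut $\hat\gamma^T(\eta'-\eta)\le0$. Stop if $\hat\gamma=0$, since $\eta$ is then good by (12).

Treat any point output by (F) as one more query. Return the stored $\hat x$ with the smallest value of $Q$, or $0$ if none was stored.

Consider an ideal oracle that agrees with ours at points that are not good, and is any correct separation oracle for $\mathcal U$ at good points. By (12), it is a correct separation oracle for $\mathcal U$ everywhere. With constant probability, the run with this oracle reaches $\mathcal U$, and so reaches a good point.

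With the same random choices, the actual and ideal runs coincide up to and including the first good point. By (11), the actual run then returns an $\varepsilon$-minimizer. Taking the best of $O(\log(1/\zeta))$ independent runs reduces the failure probability to $\zeta$. The same argument applies to the deterministic method in (F).

**Step 4: cost.** We have $Q(0)\le\rho\|Y\|^2/2$. The quantities $M$, $R$, $1/\tau$, $1/\xi$ and the oscillations of the pair objectives are all bounded by fixed powers of $(\Gamma+\|Y\|+\rho)/\varepsilon$.

A value and a subgradient of a pair objective cost $O(K^2)$. By (E), one pair costs $O(K^4L)$, and one query costs $O(K^4p^2L)$.

The randomized method makes $O(KpL)$ queries per run and uses $O(K^3p^3L^{O(1)})$ further operations. The deterministic method makes $O(K^2p^2L)$ queries and uses $O(K^4p^4L)$ further operations. The stated bounds follow. ∎

### S4 Text. Proof of Theorem 3

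First suppose that every penalty step meets its tolerance. At the time of a test, (9) gives $\|\tilde\Omega_t-\bar\Omega\|\le a/2$. If the bracket is accepted, Weyl's inequality puts the spectrum of $\bar\Omega$ in $[a,b]$. By (8), $\bar\Omega=\Omega^*$, so Theorem 1 applies to the accepted run.

Now let $a$ be the largest power of two not exceeding $\theta_-/2$, and $b$ the smallest power of two not below $2\theta_+$. By Lemma 1, $a\le\frac12$ and $b\ge2$, so this bracket is on the list. It satisfies $b/a<16\kappa_*$. By Theorem 1a, its tested spectrum lies in

$$[\theta_--a/2,\ \theta_++a/2]\subseteq[3a/2,\ b-a/2].$$

The search therefore ends at a level with $2^\ell<16\kappa_*$.

Level $\ell$ has fewer than $\ell$ runs, each of $O(2^\ell\log(2^\ell pN))$ iterations. Summing over the levels and adding (3) gives the iteration bound.

By Lemma 1, $\kappa_*\le\Gamma^{O(1)}$. In every run, Step 2 of S2 Text gives $\|Y_t\|\le\sqrt{Np}+3E\le\Gamma^{O(1)}$. Also $\rho\le\kappa$, and

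$$\log(1/\varepsilon_t)\le2t/\kappa+4\log(t+2)=O(\log(\Gamma/\varepsilon)).$$

So each call to Theorem 2 has $L=O(\log(\Gamma/\varepsilon))$.

Give the $s$th call failure probability $\zeta/(s(s+1))$. Then all calls succeed with probability at least $1-\zeta$. The eigendecompositions add $O(Kp^3)$ operations per iteration. Multiplying the iteration count by the cost in Theorem 2 completes the proof. ∎

### S5 Text. Proof of Proposition 1

Norms in this proof are unweighted Frobenius norms. Write $X=(\Theta,Z,V)$, $BX=(X,V)$ and $U=(\tilde X,\hat V)$. Let $\Phi(X)$ be the objective (1) without its $\lambda_5$ term. Let $G(U)$ be the $\lambda_5$ term evaluated at $\hat V$, plus the indicator of the linear constraint on $\tilde X$.

After a sign change in its last multiplier, iteration (11) of [1] reads

$$\begin{aligned}X_t&=\operatorname{argmin}_X\ \Phi(X)+\tfrac\rho2\|BX-U_{t-1}+w_{t-1}\|^2,\\U_t&=\operatorname{prox}_{G/\rho}(BX_t+w_{t-1}),\qquad w_t=w_{t-1}+BX_t-U_t.\end{aligned}$$

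We use its standard equivalence with Douglas–Rachford splitting [20]. If $\rho w_0\in\partial G(U_0)$, then $y_t=U_t+w_t$ is the orbit of a firmly nonexpansive map. Moreover, $w_t=y_t-\operatorname{prox}_{G/\rho}(y_t)$ converges to an optimal scaled multiplier whenever a primal–dual solution exists. In particular,

$$\|w_t-w_{t-1}\|\le\|y_t-y_{t-1}\|\le\|y_1-y_0\|=\|BX_1-U_0\|.\tag{13}$$

Put $\Lambda^{(k)}=4(I-S^{(k)})=-(e_1e_2^T+e_2e_1^T)$. Its entries are smaller than $\lambda_1$ in absolute value, and the columns of $2\Lambda^{(k)}$ have norm at most $\lambda_4=2$. Hence $X^*=(I,I,0)$ is optimal, with multiplier $\rho w=(\Lambda,-\Lambda,-2\Lambda,0)$. Every solution therefore has $\Theta=I$ and zero penalty, which gives $\kappa_*=1$ and $V^\circ=0$.

Every optimal multiplier has the form $\rho w=(\Lambda,-\Lambda,-2\Lambda,\Xi)$. Here $\Xi$ is a subgradient of the $\lambda_5$ term, so $\Xi^{(2)}=-\Xi^{(1)}$. In addition, every column of $2\Lambda^{(k)}-\Xi^{(k)}$ has norm at most $2$. Adding the squared inequalities for the first column of the two classes gives $8+2\|\Xi^{(1)}_1\|^2\le8$. Thus $\Xi^{(1)}_{31}=0$ for every optimal multiplier.

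For $\delta\in(0,1]$, start from $U_0=BX^*$ and $\rho w_0=(\Lambda,-\Lambda,-2\Lambda,\Xi)$. Take $\Xi^{(1)}_{31}=-\Xi^{(2)}_{31}=\delta$ and all other entries of $\Xi$ zero. These points form a bounded set and satisfy $\rho w_0\in\partial G(U_0)$.

The first update leaves $\Theta=Z=I$. Its $V$ part minimizes

$$2\sum_{k,j}\|V^{(k)\circ}_j\|_2+\rho\|V\|^2-\sum_k\operatorname{tr}\big((2\Lambda^{(k)}-\Xi^{(k)})^TV^{(k)}\big).$$

Only the first column of each class is nonzero, and it has norm $(\sqrt{4+\delta^2}-2)/(2\rho)\le\delta^2/(8\rho)$. By (13), $\|w_t-w_{t-1}\|\le\delta^2/(4\rho)$ for all $t\ge1$.

The multiplier entry $\Xi^{(1)}_{31}$ must move from $\delta$ to $0$, and its increments are $\rho(V_t-\hat V_t)^{(1)}_{31}$. Hence

$$\delta\le\frac{t_0\delta^2}4+\rho\sum_{t>t_0}\big(\|V_t^\circ\|+\|\hat V_t^\circ\|\big).$$

Taking $\delta=2/t_0$ proves the claim. ∎
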